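\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}

\title{On the Finite Time Acceleration of\\ Projected Successive Over-Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projected successive over-relaxation (PSOR) is a textbook solver for obstacle
problems and American options. It is cyclic coordinate descent with a lengthened
step. For classical families of linear systems, the longer step replaces the
condition number by its square root. Whether this gain survives the projection,
from the first sweep onward, has to our knowledge been open since Cryer's
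analysis of 1971. We prove that it does for every convex quadratic with
non-positive off-diagonal entries, plus any separable convex term. The bounds
hold in any fixed coordinate order and do not depend on the dimension. We
determine the exact worst-case linear rate for each relaxation parameter. At
Young's parameter it equals the rate of Chebyshev iteration. Without strong
convexity, an explicit parameter schedule gives error $O(1/K^2)$ after $K$
sweeps. The proofs control a sweep through a supersolution of the isotone
gradient iteration.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many large optimization problems consist of a quadratic coupling between
variables and a simple constraint or penalty on each variable:
\begin{equation}
\label{eq:problem}
\min_{x\in\RR^d}\ F(x):=f(x)+\sum_{j=1}^d g_j(x_j),
\qquad f(x)=\tfrac12\inner{Ax}{x}+\inner{b}{x}.
\end{equation}
If $g_j$ is the indicator of a half-line, this is a symmetric linear
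complementarity problem. Examples are the discrete obstacle problem and an
implicit time step for an American option \cite{WDH93}. If
$g_j=\lambda_j|\cdot|$, it is an $\ell_1$ regularized quadratic, such as the one
that defines sparse PageRank \cite{FRSCM19}. In these examples the off-diagonal
entries of $A$ are non-positive.

One of the oldest methods for \eqref{eq:problem} visits the coordinates
cyclically. It moves each one $\omega$ times as far as exact minimization of $f$
would, where $0<\omega<2$, and then projects or shrinks it. This is PSOR
\cite{Cryer71}. It stores a single vector and has no momentum term.

The reason for taking $\omega>1$ comes from linear systems. Scale $A$ to have
unit diagonal and let $\mu$ be its least eigenvalue. Young \cite{Young54} and
Kahan \cite{Kahan58} found classes of matrices for which a good choice of
$\omega$ improves the spectral radius of a sweep from $1-\Theta(\mu)$ to
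$1-\Theta(\sqrt\mu)$. With constraints, this theory applies only once the active
set has stopped changing, and it does not say how long that takes. We ask whether
PSOR has the square root rate in \emph{finite time}, however often the active set
changes.

The answer is yes when $A$ has non-positive off-diagonal entries. Let $\Delta_k$
be the objective gap after $k$ sweeps. For $0<\mu<1$ and Young's classical
parameter, we prove that
\begin{equation}
\label{eq:headline1}
\Delta_k\le 3\exp\bigl(-k\sqrt{\mu(2-\mu)}\bigr)\,\Delta_0
\qquad\text{for all }k\ge0 .
\end{equation}
For any $\mu\ge0$ and any budget of $K$ sweeps, a parameter schedule that does
not depend on the problem gives
\begin{equation}
\label{eq:headline2}
\Delta_K\le \frac{4\,\|y^{(0)}-x^\star\|^2}{K(K+1)},
\end{equation}
where $y^{(0)}$ is the starting point and $x^\star$ is any minimizer. The
starting point is any feasible point, and no nondegeneracy condition is needed.

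Our sign condition is that of Saha and Tewari \cite{ST10}. They observed that when the
gradient step is \emph{isotone}, supersolutions allow a cyclic sweep to be
compared with simultaneous gradient descent. The comparison passes through the
shrinkage operator and loses no factor of the dimension. In their argument the
iterates are themselves supersolutions. Over-relaxed iterates overshoot and do
not keep this property. We fix one supersolution of the gradient
iteration and measure the errors of PSOR relative to it. The result is a
potential function that contracts in every sweep.

We do not propose a new algorithm. Momentum methods already have rates of the
orders \eqref{eq:headline1} and \eqref{eq:headline2} \cite{Nesterov04,BT09}. Our
aim is to show that the older method has them too.

\paragraph{Related Work}
The closest result is Kahan's bound on the spectral radius of linear SOR, quoted
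as Theorem~\ref{thm:kahan} below. For linear systems, our convergence factors are
the eigenvalue bounds that his argument yields; see \cite[Sec.~4.4]{Varga62}. The
new points are that they hold with an arbitrary separable convex term, and that
they hold in finite time with a dimension-free prefactor. Finite time bounds for
linear SOR are known for red-black orderings \cite{Young71} and under an extra
condition on the triangular part of $A$ \cite{Hackbusch16}.

Cryer \cite{Cryer71} proved convergence of PSOR and studied its asymptotic rate
on nondegenerate problems. Luo and Tseng \cite{LT92} proved linear convergence of
matrix splitting methods, with constants that come from an error bound.
Componentwise estimates such as Ahn's \cite{Ahn81} are global, but show no
benefit from $\omega>1$. Two recent papers carry estimates for the contraction of
a single sweep over to constrained and composite quadratics \cite{GI26,SSC27}.
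As we show in Section~\ref{subsec:psor}, no bound on the decrease of $F$ in a
single sweep can imply \eqref{eq:headline1}. Accelerated cyclic methods such as
\cite{CP15,LSD23} add explicit extrapolation steps.

Three other ideas are borrowed. Garabedian \cite{Garabedian56} interpreted SOR as
a damped wave equation, which suggests looking for a perturbed energy. Testing
the optimality condition against a weighted difference of consecutive errors is
standard for momentum methods \cite{BT09}. Lemma~\ref{lem:split} is a form of the
Schur test.

\paragraph{Outline}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:algorithms} states
the algorithms. Section~\ref{sec:analysis} introduces the isotonicity assumption
and builds potential functions for PSOR from a supersolution of gradient descent.
Section~\ref{sec:rates} turns these into bounds on the objective and states
matching lower bounds. Section~\ref{sec:conclusion} lists what remains open.

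\section{Preliminaries and Notation}
\label{sec:prelim}

Subscripts on vectors denote coordinates, and superscripts in parentheses count
iterations. Vectors are compared coordinate by coordinate. A map $T$ is
\emph{isotone} if $x\le y$ implies $T(x)\le T(y)$. The norm $\|\cdot\|$ is
Euclidean.

In \eqref{eq:problem}, $A$ is symmetric and positive semidefinite with positive
diagonal. Each $g_j:\RR\to\RR\cup\{+\infty\}$ is proper, closed and convex, and
$g(x)=\sum_j g_j(x_j)$. We assume that $F$ has a minimizer and fix one,
$x^\star$. For $\tau>0$ the proximal map
\[
\prox_{\tau g_j}(a)=\arg\min_{z\in\RR}\Bigl\{g_j(z)+\frac{(z-a)^2}{2\tau}\Bigr\}
\]
is nondecreasing and $1$-Lipschitz. It is a projection when $g_j$ is an
indicator, and the shrinkage operator when $g_j=\lambda|\cdot|$.

The change of variables $x_j\mapsto\sqrt{A_{jj}}\,x_j$ preserves the form of
\eqref{eq:problem}, the signs of the entries of $A$, and both algorithms below.
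Except when stating the algorithms, we therefore assume that $A_{jj}=1$. In the
original variables, $\|x\|^2$ should be read as $\sum_jA_{jj}x_j^2$. We write
\[
A=I-B,\qquad B=E+E^\top,\qquad \mu=\lambda_{\min}(A)\in[0,1],
\]
where $E$ is strictly lower triangular.

Finally, define
\[
G(u)=g(x^\star+u)-g(x^\star)+\inner{\nabla f(x^\star)}{u}.
\]
This function is convex and $G(0)=0$. It is nonnegative because
$-\nabla f(x^\star)\in\partial g(x^\star)$. The objective gap splits as
\begin{equation}
\label{eq:gap}
F(x^\star+u)-F(x^\star)=\tfrac12\inner{Au}{u}+G(u)
=\tfrac12\|u\|^2-\inner{Eu}{u}+G(u).
\end{equation}

\section{Algorithms}
\label{sec:algorithms}

The reference method updates all coordinates at once. It is proximal gradient
descent with diagonal scaling, also known as the projected Jacobi method.

\begin{quote}
\textbf{Algorithm 1: Gradient Descent (GD).}
Choose $x^{(0)}$. For $k=1,2,\dots$, set $x^{(k)}=T(x^{(k-1)})$, where
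\[
[T(x)]_j=\prox_{g_j/A_{jj}}\bigl(x_j-[\nabla f(x)]_j/A_{jj}\bigr).
\]
\end{quote}

The method we study updates the coordinates in place, one after another.

\begin{quote}
\textbf{Algorithm 2: Projected Successive Over-Relaxation (PSOR).}
Choose $y^{(0)}$ with $F(y^{(0)})<\infty$ and parameters $\omega_k\in(0,2)$.
For $k=1,2,\dots$:
\begin{enumerate}
\item Set $y\leftarrow y^{(k-1)}$.
\item For $j=1,\dots,d$, set
$y_j\leftarrow\prox_{\omega_k g_j/A_{jj}}\bigl(y_j-\omega_k[\nabla f(y)]_j/A_{jj}\bigr)$.
\item Set $y^{(k)}\leftarrow y$.
\end{enumerate}
\end{quote}

One outer iteration is called a \emph{sweep}. With $\omega_k=1$ the method is
cyclic coordinate minimization. Throughout, we write
\[
u^{(k)}=y^{(k)}-x^\star,\qquad \Delta_k=F(y^{(k)})-F(x^\star),\qquad
\sigma=\frac2\omega-1>0 .
\]
For $\rho\in(0,1)$, \emph{Young's parameter} is
\[
\omega_\star=\frac{2}{1+\sqrt{1-\rho^2}} .
\]
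The following classical result is our benchmark. It is not used in the proofs.

\begin{theorem}[Kahan \cite{Kahan58}; see {\cite[Sec.~4.4]{Varga62}}]
\label{thm:kahan}
Let $g=0$ and $d\ge2$. Let $A$ be irreducible and positive definite with
non-positive off-diagonal entries, and put $\rho=1-\mu$. Then the spectral radius
of a sweep with parameter $\omega_\star$ lies between $\omega_\star-1$ and
$\sqrt{\omega_\star-1}$.
\end{theorem}

The order of the two operations in Algorithm~2 matters. As in Cryer's method, the
step is lengthened first and the proximal map is applied afterwards. The name
``nonlinear SOR'' is also used for the opposite order, which we do not study.

\section{Analysis}
\label{sec:analysis}

We make the assumption of \cite{ST10}, specialized to quadratic $f$.

\begin{assumption}
\label{asmp:iso}
The map $x\mapsto x-\nabla f(x)=Bx-b$ is isotone. Equivalently, $A_{ij}\le0$ for
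$i\ne j$.
\end{assumption}

The assumption is unaffected by relabeling the coordinates. Our results therefore
hold for any order of the coordinates, as long as every sweep uses the same one.
Assumption~\ref{asmp:iso} is in force unless we say otherwise.

\begin{definition}
Let $0<\rho\le1$. A vector $v$ is a \emph{$\rho$-supersolution} if all its
coordinates are positive and $Bv\le\rho v$.
\end{definition}

\subsection{Gradient Descent}

The first lemma explains the name. Each point $x^\star+\tau v$ with $\tau>0$
satisfies $T(x)\le x$, so it is a supersolution in the sense of \cite{ST10}. The
number $\rho$ is a convergence factor for GD.

\begin{lemma}
\label{lem:gd}
A $\rho$-supersolution exists for every $\rho\in(0,1]$ with $\rho\ge1-\mu$. If
$v$ is a $\rho$-supersolution and $\tau>0$, then
\[
-\tau v\le x-x^\star\le\tau v
\quad\Longrightarrow\quad
-\rho\tau v\le T(x)-x^\star\le\rho\tau v .
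\]
\end{lemma}

\begin{proof}
The matrix $B$ is symmetric and nonnegative, so up to a permutation it is a
direct sum of irreducible blocks and $1\times1$ zero blocks. By the
Perron--Frobenius theorem, each block has a positive eigenvector. Its eigenvalue
is at most $\lambda_{\max}(B)=1-\mu$. Joining these eigenvectors gives $v$.

For the second claim, note that $T$ is isotone and fixes $x^\star$. Each proximal
map is nondecreasing and $1$-Lipschitz, so
\[
T(x)\le T(x^\star+\tau v)\le x^\star+\tau Bv\le x^\star+\rho\tau v .
\]
The lower bound is proved in the same way.
\end{proof}

\subsection{Projected Successive Over-Relaxation}
\label{subsec:psor}

The next lemma isolates the only term through which the order of the updates
enters. It does not use Assumption~\ref{asmp:iso}.

\begin{lemma}
\label{lem:sweep}
Let $u,u^+$ be the errors and $\Delta,\Delta^+$ the objective gaps before and
after a sweep with parameter $\omega$. Let $0\le p\le p^+$ with $p^+>0$, and put
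$c=\sigma(p^++p)-(p^+-p)$. Then
\begin{equation}
\label{eq:sweep}
p^+\Delta^+-p\Delta\le(p^+-p)\inner{u}{Eu^+}
-\frac\sigma2\bigl(p^+\|u^+\|^2+p\|u\|^2\bigr)+\frac c2\inner{u}{u^+}.
\end{equation}
\end{lemma}

\begin{proof}
When coordinate $j$ is updated, the earlier coordinates have their new values and
the others have their old values. The partial derivative used in the update is
therefore
\[
[\nabla f(x^\star)+u-Eu^+-E^\top u]_j .
\]
Since $1/\omega=(1+\sigma)/2$, the optimality conditions of the $d$ proximal
steps together say that
\[
s:=-\frac\sigma2(u^+-u)-\frac12(u^++u)+Eu^++E^\top u\ \in\ \partial G(u^+).
\]
Let $\theta=p/p^+\in[0,1]$. Convexity and $G(0)=0$ give
\[
\inner{s}{u^+-\theta u}\ge G(u^+)-G(\theta u)\ge G(u^+)-\theta G(u).
\]
Hence $p^+G(u^+)-pG(u)\le\inner{s}{w}$, where $w=p^+u^+-pu$. The three parts of
$\inner{s}{w}$ are obtained from
\begin{align*}
\inner{u^+-u}{w}&=p^+\|u^+\|^2+p\|u\|^2-(p^++p)\inner{u}{u^+},\\
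\inner{u^++u}{w}&=p^+\|u^+\|^2-p\|u\|^2+(p^+-p)\inner{u}{u^+},\\
\inner{Eu^++E^\top u}{w}&=p^+\inner{Eu^+}{u^+}-p\inner{Eu}{u}+(p^+-p)\inner{u}{Eu^+}.
\end{align*}
Substituting these and applying \eqref{eq:gap} to $u$ and $u^+$ gives
\eqref{eq:sweep}.
\end{proof}

Taking $p=p^+=1$ recovers the familiar descent property
\begin{equation}
\label{eq:descent}
\Delta^+\le\Delta-\frac\sigma2\|u^+-u\|^2 ,
\end{equation}
with equality when $g=0$.

The objective itself need not contract at an accelerated rate in each sweep. Take
$d=2$, $g=0$, $b=0$, $A_{12}=-(1-\mu)$, $x^\star=0$ and $u=(1,1)$, so that
$\Delta=\mu$. The two coordinates move by $\omega\mu$ and by at most
$3\omega\mu$. Since $\sigma\omega^2=\omega(2-\omega)\le1$, equality in
\eqref{eq:descent} gives $\Delta^+\ge(1-5\mu)\Delta$ for every $\omega$. A
different potential is needed.

\subsection{Comparison: GD vs.\ PSOR}

Fix a $\rho$-supersolution $v$. Gradient descent sees $Bv$ all at once, while a
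sweep sees the two parts $Ev$ and $E^\top v$ at different times. We record the
two parts in the quadratic forms
\[
R(x)=\sum_j\frac{[Ev]_j}{v_j}\,x_j^2,\qquad
C(x)=\sum_j\frac{[E^\top v]_j}{v_j}\,x_j^2,\qquad H(x)=C(x)-R(x).
\]

\begin{lemma}
\label{lem:split}
The forms $R$ and $C$ are nonnegative. For all $x,y\in\RR^d$,
\[
1)\quad R(x)+C(x)\le\rho\|x\|^2,
\qquad\qquad
2)\quad \inner{x}{Ey}^2\le R(x)\,C(y).
\]
\end{lemma}

\begin{proof}
By isotonicity, the entries of $E$ are nonnegative, so $R$ and $C$ are
nonnegative. Claim 1 follows from $Ev+E^\top v\le\rho v$. For claim 2, write
\[
\inner{x}{Ey}=\sum_{i,j}E_{ij}v_iv_j\cdot\frac{x_i}{v_i}\cdot\frac{y_j}{v_j}
\]
and apply the Cauchy--Schwarz inequality with the nonnegative weights
$E_{ij}v_iv_j$.
\end{proof}

For $\alpha,\beta>0$, claim 2 gives
$4\alpha\beta\inner{x}{Ey}\le2\alpha^2R(x)+2\beta^2C(y)$. We have
$2R=(R+C)-H$ and $2C=(R+C)+H$, so claim 1 yields
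\begin{equation}
\label{eq:cross}
4\alpha\beta\inner{x}{Ey}\le
\alpha^2\bigl(\rho\|x\|^2-H(x)\bigr)+\beta^2\bigl(\rho\|y\|^2+H(y)\bigr).
\end{equation}
The form $H$ appears with opposite signs at $x$ and $y$, so it will telescope
over consecutive sweeps. What remains involves only the factor $\rho$ of gradient
descent.

For $\rho<1$ and $\omega\in(0,2)$, define
\begin{equation}
\label{eq:r}
r(\omega)=\max\left\{\frac{\sigma-(1-\rho)}{\sigma+(1-\rho)},\
\frac{(1+\rho)-\sigma}{(1+\rho)+\sigma}\right\}.
\end{equation}
The first entry increases with $\sigma$ and the second decreases. They agree at
$\sigma=\sqrt{1-\rho^2}$, that is, at $\omega=\omega_\star$. Hence
$0<r_\star\le r(\omega)<1$, where
\begin{equation}
\label{eq:rstar}
r_\star=r(\omega_\star)=\frac{\rho}{1+\sqrt{1-\rho^2}}=\sqrt{\omega_\star-1},
\qquad
\frac1{r_\star}-r_\star=\frac{2\sqrt{1-\rho^2}}{\rho}.
\end{equation}

\begin{theorem}
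\label{thm:compare}
Let $v$ be a $\rho$-supersolution with $\rho<1$, and run PSOR with a constant
parameter $\omega$. Fix $t\in[r(\omega),1]$ and put
\[
W_k=\Delta_k-\frac{1-t^2}{4t}\,H(u^{(k)}).
\]
Then $W_k\le t^2W_{k-1}$ for all $k\ge1$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sweep} to sweep $k$ with $p^+=1$ and $p=t^2$, so that
$c=\sigma(1+t^2)-(1-t^2)$. Bound $\inner{u}{Eu^+}$ by \eqref{eq:cross} with
$\alpha=t$ and $\beta=1$. Bound the last term of \eqref{eq:sweep} using
$2t|\inner{u}{u^+}|\le\|u^+\|^2+t^2\|u\|^2$. This gives
\[
W_k-t^2W_{k-1}\le
\frac{(1-t^2)\rho-2\sigma t+|c|}{4t}\,\bigl(\|u^+\|^2+t^2\|u\|^2\bigr).
\]
The numerator is the larger of the two numbers
\begin{align*}
(1-t^2)\rho-2\sigma t+c&=(1-t)\bigl[\sigma(1-t)-(1-\rho)(1+t)\bigr],\\
(1-t^2)\rho-2\sigma t-c&=(1+t)\bigl[(1+\rho)(1-t)-\sigma(1+t)\bigr].
\end{align*}
The first bracket is non-positive because $t$ is at least the first entry in
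\eqref{eq:r}. The second bracket is non-positive because $t$ is at least the
second entry.
\end{proof}

If $A$ is singular, only $\rho=1$ is available. We then let the parameter vary.

\begin{theorem}
\label{thm:compare2}
Let $v$ be a $1$-supersolution. Fix $K\ge1$, put $M=3(K+1)$, and run PSOR with
\begin{equation}
\label{eq:schedule}
\omega_k=\frac{2k(k+1)}{k(k+1)+3(K+1)},\qquad k=1,\dots,K.
\end{equation}
Put
\[
U_k=\tfrac43k(k+1)(k+2)\,\Delta_k+(M-k-1)\|u^{(k)}\|^2-(k+1)^2H(u^{(k)}).
\]
Then $U_k\le U_{k-1}$ for $k=1,\dots,K$.
\end{theorem}

\begin{proof}
In sweep $k$ we have $\sigma=M/(k(k+1))$. Apply Lemma~\ref{lem:sweep} with
\[
p^+=\tfrac13k(k+1)(k+2),\qquad p=\tfrac13(k-1)k(k+1).
\]
Then $p^+-p=k(k+1)$ and $\sigma(p^+-p)=M$. Since $k\le K$, we also have
\[
c=(K+1)(2k+1)-k(k+1)\ge0 .
\]
We may therefore use $2\inner{u}{u^+}\le\|u\|^2+\|u^+\|^2$ in \eqref{eq:sweep}.
After multiplying by $4$, we get
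\begin{align*}
4p^+\Delta^+-4p\Delta\le{}&4k(k+1)\inner{u}{Eu^+}\\
&-\bigl(M+k(k+1)\bigr)\|u^+\|^2+\bigl(M-k(k+1)\bigr)\|u\|^2 .
\end{align*}
Now apply \eqref{eq:cross} with $\rho=1$, $\alpha=k$ and $\beta=k+1$. The right
side is at most
\[
(k+1)^2H(u^+)-k^2H(u)-(M-k-1)\|u^+\|^2+(M-k)\|u\|^2 .
\]
Rearranging gives $U_k\le U_{k-1}$.
\end{proof}

\section{Convergence Rates}
\label{sec:rates}

The potentials $W_k$ and $U_k$ contain the indefinite form $H$. To return to the
objective, we show that $H$ is small whenever the objective gap is small.

\begin{lemma}
\label{lem:H}
Let $u\in\RR^d$ and $\Delta=F(x^\star+u)-F(x^\star)<\infty$. Then
$|H(u)|\le\|u\|^2$ and $|H(u)|\le2\|u\|\sqrt\Delta$. If $\rho<1$, then also
\[
|H(u)|\le\frac{2\rho}{\sqrt{1-\rho^2}}\,\Delta=\frac{4\Delta}{1/r_\star-r_\star}.
\]
\end{lemma}

\begin{proof}
Put $N=\|u\|^2$ and $Q=\inner{Au}{u}$. By \eqref{eq:gap} we have
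$0\le Q\le2\Delta$ and $2\inner{u}{Eu}=N-Q$. Lemma~\ref{lem:split} gives
\[
H(u)^2=\bigl(R(u)+C(u)\bigr)^2-4R(u)C(u)\le\rho^2N^2-(N-Q)^2 .
\]
Since $\rho\le1$, the right side is at most $N^2$ and at most $2NQ$. This proves
the first two bounds. The third follows from \eqref{eq:rstar} and the identity
\[
(1-\rho^2)\bigl[\rho^2N^2-(N-Q)^2\bigr]=\rho^2Q^2-\bigl((1-\rho^2)N-Q\bigr)^2 .
\qedhere
\]
\end{proof}

We can now prove the two main results.

\begin{theorem}
\label{thm:linear}
Let Assumption~\ref{asmp:iso} hold. Let $\rho\in(0,1)$ be such that a
$\rho$-supersolution exists, which is the case if $\rho\ge1-\mu$. Run PSOR with a
constant $\omega\in(0,2)$, and put $r=r(\omega)$. Then for all $k\ge0$,
\[
\Delta_k\le3\,r^k\,\Delta_0
\qquad\text{and}\qquad
\Delta_k\le3\Bigl(1+4k\ln\frac1r\Bigr)\,r^{2k}\,\Delta_0 .
\]
For $\omega=\omega_\star$ we have
$r=\sqrt{\omega_\star-1}\le\exp(-\sqrt{1-\rho^2})$.
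\end{theorem}

\begin{proof}
Let $0\le\eta<1$, and take $t=r^\eta$ in Theorem~\ref{thm:compare}. Since $\sinh$
is convex on $[0,\infty)$ and $r\ge r_\star$,
\[
\frac{1-t^2}{t}=2\sinh\Bigl(\eta\ln\frac1r\Bigr)
\le\eta\Bigl(\frac1r-r\Bigr)\le\eta\Bigl(\frac1{r_\star}-r_\star\Bigr).
\]
Lemma~\ref{lem:H} then gives $|W_k-\Delta_k|\le\eta\Delta_k$ for every $k$. Hence
\[
(1-\eta)\Delta_k\le W_k\le t^{2k}W_0\le(1+\eta)\,r^{2\eta k}\Delta_0 .
\]
The choice $\eta=1/2$ gives the first bound. For the second, put $z=2k\ln(1/r)$
and $\eta=z/(1+z)$. Then $(1+\eta)/(1-\eta)=1+2z$, and
$r^{2\eta k}=r^{2k}e^{z/(1+z)}\le3r^{2k}$. Finally, with $a=\sqrt{1-\rho^2}$ we
have $r_\star^2=(1-a)/(1+a)\le e^{-2a}$.
\end{proof}

Taking $\rho=1-\mu$ gives \eqref{eq:headline1}. The spectrum of $A$ lies in
$[1-\rho,1+\rho]$. With $\kappa=(1+\rho)/(1-\rho)$ we have
$r_\star=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. So on the nonsmooth problem, PSOR has
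the same convergence factor that Chebyshev iteration for this interval has on
linear systems.

\begin{theorem}
\label{thm:sublinear}
Let Assumption~\ref{asmp:iso} hold, with $A$ possibly singular. Run $K\ge1$
sweeps of PSOR with the parameters \eqref{eq:schedule}. Then for every minimizer
$x^\star$,
\[
F(y^{(K)})-F(x^\star)\le\frac{4\,\|y^{(0)}-x^\star\|^2}{K(K+1)} .
\]
\end{theorem}

\begin{proof}
A $1$-supersolution exists by Lemma~\ref{lem:gd}, so Theorem~\ref{thm:compare2}
gives $U_K\le U_0$. By Lemma~\ref{lem:H},
\[
U_0=(M-1)\|u^{(0)}\|^2-H(u^{(0)})\le3(K+1)\|u^{(0)}\|^2 .
\]
The same lemma and the arithmetic-geometric mean inequality give
\[
(K+1)^2H(u^{(K)})\le2(K+1)\|u^{(K)}\|^2+\tfrac12(K+1)^3\Delta_K .
\]
Since $M-K-1=2(K+1)$, it follows that
\[
U_K\ge(K+1)\Bigl[\tfrac43K(K+2)-\tfrac12(K+1)^2\Bigr]\Delta_K
=(K+1)\,\frac{5K^2+10K-3}{6}\,\Delta_K .
\]
Thus $\Delta_K\le18\|u^{(0)}\|^2/(5K^2+10K-3)$. The denominator is at least
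$5K(K+1)$, and $18/5\le4$.
\end{proof}

Here are two applications of Theorem~\ref{thm:linear}.

\emph{Obstacle problems.} Consider the five-point Laplacian with Dirichlet
conditions on any set of interior grid points of the unit square, with mesh width
$1/n$ and $n\ge3$. The vector $v_{(i,j)}=\sin(\pi i/n)\sin(\pi j/n)$ is a
$\cos(\pi/n)$-supersolution. So PSOR with $\omega=2/(1+\sin(\pi/n))$ reduces the
gap by a factor $\epsilon$ within $\lceil\ln(3/\epsilon)/\sin(\pi/n)\rceil$
sweeps. This is $O(n\log(1/\epsilon))$, for every obstacle and every ordering of
the grid.

\emph{American options.} After transformation to the heat equation, an implicit
time step has a tridiagonal matrix with rows $(-\alpha,1+2\alpha,-\alpha)$, where
$\alpha>0$ is the mesh ratio. The constant vector is a $\rho$-supersolution with
$\rho=2\alpha/(1+2\alpha)$. Hence $O(\sqrt{1+\alpha}\,\log(1/\epsilon))$ sweeps
reduce the gap in a time step by a factor $\epsilon$.

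The next proposition shows that both rates are sharp, and that the sign condition
cannot simply be dropped. Its examples are linear systems of classical types.

\begin{proposition}
\label{prop:sharp}
In each of the following statements, $g=0$.
\begin{enumerate}
\item Let $\rho\in(0,1)$, $\omega\in(0,2)$ and $r'<r(\omega)$. There is a problem
satisfying Assumption~\ref{asmp:iso} with $\mu=1-\rho$ on which a sweep has
spectral radius greater than $r'$.
\item For every $K\ge1$ there are a problem satisfying Assumption~\ref{asmp:iso}
and a starting point $y^{(0)}\ne x^\star$ such that
$\Delta_K\ge3\|u^{(0)}\|^2/(16(K+1)^2)$ for all choices of
$\omega_1,\dots,\omega_K$.
\item For $0<\mu\le1/4$, let $A$ be the $3\times3$ matrix with unit diagonal and
all other entries equal to $1-\mu$. Its least eigenvalue is $\mu$, and for every
$\omega\in(0,2)$ a sweep has spectral radius at least $1-12\mu$.
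\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

By part 1 and Theorem~\ref{thm:linear}, $r(\omega)^2$ is exactly the worst-case
convergence factor of the objective gap. In particular, Young's parameter is the
best constant parameter for the class.

Isotonicity entered the analysis of PSOR only through Lemma~\ref{lem:split}. Its
conclusion also holds for two other classical families of matrices. The first
includes all symmetric diagonally dominant matrices, and the second is Young's.

\begin{proposition}
\label{prop:extend}
Drop Assumption~\ref{asmp:iso}, let $0<\rho\le1$, and suppose that one of the
following holds.
\begin{enumerate}
\item There is a positive vector $v$ with $\sum_j|B_{ij}|v_j\le\rho v_i$ for all
$i$.
\item We have $\rho\ge1-\mu$, and $A$ is consistently ordered: there are integers
$\ell_1,\dots,\ell_d$ with $\ell_i=\ell_j+1$ whenever $E_{ij}\ne0$.
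\end{enumerate}
Then the conclusion of Theorem~\ref{thm:sublinear} holds. If $\rho<1$, so do the
conclusions of Theorem~\ref{thm:linear}.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:extend}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The relaxation parameter of PSOR is usually chosen from the theory of linear
systems. We have shown that under isotonicity this choice is justified from the
first sweep. Constraints and separable convex penalties do not worsen the
worst-case convergence factor, and the prefactor does not depend on the dimension
or the ordering. With a varying parameter, the method has the accelerated
sublinear rate while never increasing the objective.

Three questions remain. First, our proofs need the coupling $f$ to be quadratic,
whereas the unaccelerated comparison of \cite{ST10} covers smooth isotone $f$ in
general. Second, the schedule \eqref{eq:schedule} uses the budget $K$, and we do
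not know whether a single schedule gives $O(1/k^2)$ for all $k$. Third, we count
sweeps. When the solution is sparse, it would be useful to bound the number of
coordinates that an over-relaxed sweep actually changes.

\begin{thebibliography}{99}

\bibitem{Ahn81} B.~H. Ahn. Solution of nonsymmetric linear complementarity
problems by iterative methods. \emph{J. Optim. Theory Appl.} 33, 1981.

\bibitem{Ando73} T.~Ando. Structure of operators with numerical radius one.
\emph{Acta Sci. Math. (Szeged)} 34, 1973.

\bibitem{BT09} A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding
algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.} 2, 2009.

\bibitem{CP15} A.~Chambolle and T.~Pock. A remark on accelerated block coordinate
descent for computing the proximity operators of a sum of convex functions.
\emph{SMAI J. Comput. Math.} 1, 2015.

\bibitem{Cryer71} C.~W. Cryer. The solution of a quadratic programming problem
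using systematic overrelaxation. \emph{SIAM J. Control} 9, 1971.

\bibitem{FRSCM19} K.~Fountoulakis, F.~Roosta-Khorasani, J.~Shun, X.~Cheng and
M.~W. Mahoney. Variational perspective on local graph clustering.
\emph{Math. Program.} 174, 2019.

\bibitem{Garabedian56} P.~R. Garabedian. Estimation of the relaxation factor for
small mesh size. \emph{Math. Tables Aids Comput.} 10, 1956.

\bibitem{GI26} E.~Gladin and E.~Ibodova. Boundary geometry and global rates of
cyclic coordinate descent for SVM duals. arXiv:2609.39240.

\bibitem{Hackbusch16} W.~Hackbusch. \emph{Iterative Solution of Large Sparse
Systems of Equations}, second edition. Springer, 2016.

\bibitem{Kahan58} W.~Kahan. \emph{Gauss--Seidel Methods of Solving Large Systems
of Linear Equations}. PhD thesis, University of Toronto, 1958.

\bibitem{LSD23} C.~Y. Lin, C.~Song and J.~Diakonikolas. Accelerated cyclic
coordinate dual averaging with extrapolation for composite convex optimization.
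\emph{ICML}, 2023.

\bibitem{LT92} Z.-Q. Luo and P.~Tseng. Error bound and convergence analysis of
matrix splitting algorithms for the affine variational inequality problem.
\emph{SIAM J. Optim.} 2, 1992.

\bibitem{Nesterov04} Y.~Nesterov. \emph{Introductory Lectures on Convex
Optimization}. Kluwer, 2004.

\bibitem{ST10} A.~Saha and A.~Tewari. On the finite time convergence of cyclic
coordinate descent methods. arXiv preprint, May 2010.

\bibitem{SSC27} \emph{A sharp convergence estimate for successive subspace
correction methods for composite quadratic optimization}. arXiv:2612.49630.

\bibitem{Varga62} R.~S. Varga. \emph{Matrix Iterative Analysis}. Prentice-Hall,
1962.

\bibitem{WDH93} P.~Wilmott, J.~Dewynne and S.~Howison. \emph{Option Pricing:
Mathematical Models and Computation}. Oxford Financial Press, 1993.

\bibitem{Young54} D.~M. Young. Iterative methods for solving partial difference
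equations of elliptic type. \emph{Trans. Amer. Math. Soc.} 76, 1954.

\bibitem{Young71} D.~M. Young. \emph{Iterative Solution of Large Linear Systems}.
Academic Press, 1971.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

In parts 1 and 3 we take $b=0$, so that a sweep is a linear map. We list the
coordinate values in the order in which they are computed, by setting
$z_{kd+j}=y^{(k)}_j$. Suppose that $z_m=\zeta^m$, with $\zeta\ne0$, satisfies the
resulting recurrence. Then $(\zeta,\dots,\zeta^d)$ is an eigenvector of the sweep
with eigenvalue $\zeta^d$.

\paragraph{Part 1.}
Let $d\ge4$ be even, and let $B$ be $\rho/2$ times the adjacency matrix of the
cycle $1,2,\dots,d,1$. Then Assumption~\ref{asmp:iso} holds and $\mu=1-\rho$. For
every $m>d$, including the first and last update of each sweep,
\[
(1+\sigma)z_m=(\sigma-1)z_{m-d}+\rho\,(z_{m-1}+z_{m-d+1}).
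\]
The sequence $\zeta^m$ is a solution if
\[
\zeta^d=\phi(\zeta):=\frac{\sigma-1+\rho\zeta}{1+\sigma-\rho/\zeta}.
\]
The two entries in \eqref{eq:r} are $\phi(1)$ and $-\phi(-1)$. Choose
$\zeta_0\in\{1,-1\}$ with $|\phi(\zeta_0)|=r(\omega)>0$. Since $1+\sigma>\rho$,
the function $\phi$ is analytic near $\zeta_0$.

Substitute $\zeta=\zeta_0e^{w/d}$. As $d$ is even, the equation becomes
$e^w-\phi(\zeta_0e^{w/d})=0$. As $d\to\infty$, the left side converges locally
uniformly to $e^w-\phi(\zeta_0)$, which has a simple zero $w_0$. By Hurwitz's
theorem, there are solutions $w_d\to w_0$. The corresponding eigenvalues
$e^{w_d}$ have modulus tending to $r(\omega)$.

\paragraph{Part 2.}
We use Nesterov's example \cite[Sec.~2.1.2]{Nesterov04}. Let $d=2K+1$, and let
$A$ be tridiagonal with rows $(-\frac12,1,-\frac12)$. Take
$b=(0,\dots,0,-\frac12)$ and $y^{(0)}=0$. The minimizer is $x^\star_j=j/(d+1)$,
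so $\|u^{(0)}\|^2\le2(K+1)/3$.

The minimum of $f$ over vectors supported on the last $m$ coordinates is
$-m/(4(m+1))$. By induction on $k$, the iterate $y^{(k)}$ is supported on the
last $k$ coordinates. Therefore
\[
\Delta_K\ge\frac14\Bigl(\frac{2K+1}{2K+2}-\frac K{K+1}\Bigr)=\frac1{8(K+1)}
\ge\frac{3\|u^{(0)}\|^2}{16(K+1)^2}.
\]

\paragraph{Part 3.}
The eigenvalues of $A$ are $\mu$, $\mu$ and $3-2\mu$. The recurrence is
\[
z_m=(1-\omega)z_{m-3}-\omega(1-\mu)(z_{m-1}+z_{m-2}),
\]
with characteristic polynomial
\[
P(\zeta)=(\zeta+\omega-1)(\zeta^2+\zeta+1)-\omega\mu(\zeta^2+\zeta).
\]
At $\zeta_0=e^{2\pi\mathrm i/3}$ we have
\[
P(\zeta_0)=\omega\mu,\qquad
P'(\zeta_0)=(\zeta_0+\omega-1-\omega\mu)(2\zeta_0+1).
\]
The first factor of $P'(\zeta_0)$ has imaginary part $\sqrt3/2$, and the second
has modulus $\sqrt3$. Hence $|P'(\zeta_0)/P(\zeta_0)|\ge3/(4\mu)$. This quotient
is the sum of $1/(\zeta_0-\zeta)$ over the three roots $\zeta$ of $P$, so some
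root lies within $4\mu$ of $\zeta_0$. The spectral radius is therefore at least
$(1-4\mu)^3\ge1-12\mu$. \qed

\section{Proof of Proposition~\ref{prop:extend}}
\label{app:extend}

It suffices to find nonnegative quadratic forms $R$ and $C$ that satisfy the two
claims of Lemma~\ref{lem:split}. With $H=C-R$, inequality \eqref{eq:cross},
Theorems~\ref{thm:compare} and~\ref{thm:compare2}, Lemma~\ref{lem:H} and the two
main theorems then follow exactly as before.

In case 1, define $R$ and $C$ with $|E_{ij}|$ in place of $E_{ij}$. The proof of
Lemma~\ref{lem:split} applies to the bound
$|\inner{x}{Ey}|\le\sum_{i,j}|E_{ij}||x_i||y_j|$.

In case 2 we use Ando's theorem \cite{Ando73}. It states that if a complex square
matrix $S$ satisfies $|z^*Sz|\le\|z\|^2$ for all complex vectors $z$, then
\[
S=(I+Z)^{1/2}X(I-Z)^{1/2},
\]
where $Z$ is Hermitian and both $Z$ and $X$ have operator norm at most $1$.

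For real $\varphi$, let $V$ be the diagonal unitary matrix with entries
$e^{\mathrm i\varphi\ell_j}$. Then $VEV^*=e^{\mathrm i\varphi}E$. So the set
$\{z^*Ez:\|z\|=1\}$ is invariant under rotations about the origin. Its largest
modulus equals its largest real part, which is
$\lambda_{\max}(B)/2=(1-\mu)/2\le\rho/2$.

Apply Ando's theorem to $S=2E/\rho$, and for $x\in\RR^d$ put
\[
R(x)=\frac\rho2\,\|(I+Z)^{1/2}x\|^2,\qquad
C(x)=\frac\rho2\,\|(I-Z)^{1/2}x\|^2 .
\]
Then $R(x)+C(x)=\rho\|x\|^2$. Since $X$ has norm at most $1$, we also have
$\inner{x}{Ey}^2\le R(x)C(y)$. \qed

\end{document}
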